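\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{On the Capacity of Sampling from the\\ Chernoff Distribution}
\author{Claude}
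\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chernoff information of two distributions is attained at a geometric mixture of their densities, the Chernoff distribution, which is also the output of Chernoff fusion. We ask how many independent samples of such a mixture can be manufactured, with vanishing total variation error, from $n$ samples of each of two unknown densities. For positive $\beta$-H\"older densities $p,q$ on $[0,1]^d$, we determine the exact asymptotic number of outputs per input pair, for every mixture $f\propto p^aq^b$ with real exponents other than three trivial pairs. This capacity has three regimes. For $\beta>d/2$ it is the reciprocal of the maximum of $f(a^2/p+b^2/q)$. For $d/4<\beta\le d/2$ it is the reciprocal of the maximum of $f\max\{a/p,b/q\}$ if $a,b\ge0$ and $a+b\le1$, and it is zero otherwise. For $\beta\le d/4$ it is zero. We then determine the capacity for the Chernoff distribution of two distinct densities, whose exponent is itself unknown. It is positive exactly when $\beta>d/4$, and ignorance of the exponent adds one explicit variance constraint.
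\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a Bayesian test between two distributions $P$ and $Q$ with positive densities $p$ and $q$. After $n$ observations, the least error probability is $e^{-nC(P,Q)+o(n)}$ \cite{chernoff}, where
\begin{align}
 C(P,Q):=\max_{s\in[0,1]}-\log C_s,\qquad C_s:=\int p^sq^{1-s}
\end{align}
is the \textbf{Chernoff information}. Let $P_s$ have density $p^sq^{1-s}/C_s$ and put $\ell:=\log(p/q)$. If $P\ne Q$, the maximizer $s^*$ is the unique zero of
\begin{align}
 D_s:=\frac{d}{ds}\log C_s=\E_{P_s}[\ell].
\end{align}
We call $P_{s^*}$ the \textbf{Chernoff distribution}. It satisfies $D_{KL}(P_{s^*}\|P)=D_{KL}(P_{s^*}\|Q)=C(P,Q)$, and it is the output of the Chernoff rule for fusing two sources of information \cite{hurley}.\\

Nielsen's bisection \cite{nielsen} finds $s^*$ by comparing the divergences from $P_s$ to $P$ and to $Q$. Aksoy and Jung \cite{aj} note that, with only samples of $P$ and $Q$ at hand, there is no evident way to draw from $P_s$, and they design their estimator of $C(P,Q)$ to avoid that step. We determine when the step can be carried out, and at what cost.\\

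A \textbf{simulator} receives independent samples $X^n\sim P^{\otimes n}$ and $Y^n\sim Q^{\otimes n}$ and returns $N$ points. It succeeds if their joint law is close in total variation to $F^{\otimes N}$, where $F$ is the target. Then no test, even one that knows $p$ and $q$, can tell the output from real data, and any method written for samples of $F$ can be run on it. Besides $F=P_{s^*}$, we treat the targets
\begin{align}\label{eq:target}
 f=\frac{p^aq^b}{\int p^aq^b},\qquad (a,b)\in\R^2,
\end{align}
which include tempering ($b=0$), products of experts ($a=b=1$) \cite{hinton}, and the extrapolations that motivate classifier-free guidance ($a>1$, $b=1-a$) \cite{ho}. The \textbf{capacity} is the supremum of the rates $N/n$ at which the error can vanish; Section~\ref{sec:main} gives the formal definition.\\

For positive $\beta$-H\"older densities on $[0,1]^d$, the usual error bound for sampling from a fitted density requires $N\ll n^{2\beta/(2\beta+d)}$, which gives rate zero. We show that positive rates are possible and find the best one. Put
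\begin{align}
 \bar\kappa&:=\max_x\kappa(x),\qquad \kappa:=f\Bigl(\frac{a^2}{p}+\frac{b^2}{q}\Bigr),\\
 \bar\theta&:=\max_x\ f(x)\max\Bigl\{\frac{a}{p(x)},\frac{b}{q(x)}\Bigr\},\\
 \Delta&:=\{(a,b):a\ge0,\ b\ge0,\ a+b\le1\}.
\end{align}
The vertices of the triangle $\Delta$ give the trivial targets $P$, $Q$ and the uniform law. For all other exponents, Theorem~\ref{thm:fixed} shows that the capacity is
\begin{align}\label{eq:cap}
 R_\beta=\begin{cases}
 1/\bar\kappa, & \beta>d/2,\\
 1/\bar\theta, & d/4<\beta\le d/2,\ (a,b)\in\Delta,\\
 0, & \text{otherwise.}
 \end{cases}
\end{align}
Theorem~\ref{thm:chernoff} gives the capacity for $P_{s^*}$ with $s^*$ unknown.\\

The first line of \eqref{eq:cap} is the limit set by Fisher information. The second is of a different kind: on $\Delta$ we have $\bar\kappa\le\bar\theta$, often strictly, so information about $f$ is available but cannot be turned into samples. Rough densities have detectable structure below the spacing of the observations. Our simulator passes this structure on by copying observations, a fraction $a$ of its output from $P$ and a fraction $b$ from $Q$, and $\bar\theta$ measures where the supply first runs out. The converse shows that no simulator does better.

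\section{Related Work}

\subsection{Estimation of Chernoff Information}
The estimator in \cite{aj} combines the nearest-neighbor statistic of \cite{PS} with a bisection on an estimate of $D_s$, whose consistency is proved there. A neural estimator is given in \cite{cine}. For smooth integral functionals such as $C_s$, the threshold for root-$n$ estimation is $\beta=d/4$ \cite{BM,laurent,KKPW}. We use the quadratic correction from this literature in Lemma~\ref{lem:efficient}. These results concern one number, whereas a simulator must reproduce the joint law of $N$ points.

\subsection{Simulation and Comparison of Experiments}
Bernoulli factories \cite{KO,NP} turn coins of unknown bias into coins whose bias is a given function of it. The recent work \cite{power} draws exactly from an integer power of an unknown discrete distribution, at a sample cost that is optimal up to a constant factor. Sample amplification \cite{AGHSV} treats the case in which the source and the target coincide; we borrow from it the device of hiding a few artificial points among real ones. Reductions between parametric models are constructed in \cite{LBP}, and we borrow their use of the positive part of a signed kernel.\\

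Our error criterion is Le Cam's deficiency \cite{lecam}. Bounds on conversion rates by Fisher information are familiar in parametric problems, including quantum ones \cite{marvian}. In one dimension, smoothness $1/2$ is also the threshold for the equivalence of density estimation and white noise \cite{nussbaum,BZ}, and quantile couplings of Poisson counts are used for that equivalence in \cite{BCLZ}. To our knowledge, the exact rate of conversion into a nonlinear combination of unknown densities has not been determined before, and the middle line of \eqref{eq:cap} has no counterpart in these works.

\section{Proposed Simulator}

Divide the domain into small cells, and write $p_I,q_I$ for the averages of $p,q$ on a cell $I$. After Poissonization, the task in each cell is to decide how many points to emit and where to put them.\\

The number of points should be Poisson with mean proportional to $p_I^aq_I^b$. Each cell will contain only polylogarithmically many observations, so a normal approximation is far too crude: its errors add up over almost $n$ cells. The following lemma converts the counts with negligible error, at the full rate allowed by Fisher information. Its parameters $\lambda,\mu$ will come from a pilot estimate.

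\begin{lemma}[Count conversion]\label{lem:count}
Fix an integer $J\ge1$ and $\Lambda\ge1$, and put $c:=1/(40J)$. Let $K$ be a sufficiently large integer and $K':=K+2K^{3/4}$. Suppose that $|a|,|b|\le\Lambda$, that $\lambda,\mu,\nu\in[K/\Lambda,\Lambda K]$, and that
\begin{align}\label{eq:fisher}
 \nu\,(a^2/\lambda+b^2/\mu)\le1.
\end{align}
There is a Markov kernel, depending only on these numbers, with the following property. Whenever $|u|,|v|\le\delta\le1/K$, it maps independent counts with laws $\Poi(K'\lambda(1+u))$ and $\Poi(K'\mu(1+v))$ to a count whose law is within
\begin{align}
 O\bigl(e^{-K^c}+K(\sqrt K\delta)^{J+1}\bigr)
\end{align}
of $\Poi(K\nu(1+u)^a(1+v)^b)$ in total variation. The implied constant depends only on $J$ and $\Lambda$.
\end{lemma}

The proof is in Appendix~\ref{app:count}. A Gaussian coupling does almost all of the conversion. Its error is then cancelled, to any fixed order, by a correction that is invoked rarely and uses more data.\\

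For the positions, uniform placement makes an error of first order in the oscillation of $p$ and $q$ on $I$. The expansion
\begin{align}\label{eq:lin}
 p^aq^b\approx p_I^aq_I^b\Bigl(1-a-b+a\frac{p}{p_I}+b\frac{q}{q_I}\Bigr)
\end{align}
is accurate to second order. When $(a,b)\in\Delta$, its right side is a mixture of the uniform law and the conditional laws of $P$ and $Q$ on $I$, from which we already hold samples. This gives the two modes of Algorithm~\ref{alg}. A final thinning exploits smoothness beyond $\beta=1$. All parameters are specified in Appendix~\ref{app:ach}.

\begin{algorithm}
\caption{Sample based simulator for $f\propto p^aq^b$}\label{alg}
\begin{algorithmic}[1]
\Require Samples $X^n,Y^n$, output size $N$, and a mode, \emph{smooth} or \emph{copy}
\State Set aside a small pilot sample and a small auxiliary sample
\State From the pilot, choose $w$ slightly above $N/\int p^aq^b$
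\For{each cell $I$}
 \State Convert the two counts in $I$ into a count $M_I$ with law close to $\Poi(w|I|p_I^aq_I^b)$
 \If{the mode is \emph{smooth}}
  \State Place $M_I$ points uniformly in $I$
 \Else
  \State Place each of $M_I$ points at an unused $X_i\in I$, at an unused $Y_j\in I$, or uniformly in $I$, with probabilities $a$, $b$, $1-a-b$
 \EndIf
 \State Thin the points slightly, using the auxiliary sample
\EndFor
\State \Return $N$ surviving points, chosen and ordered at random
\end{algorithmic}
\end{algorithm}

\section{Asymptotic Capacity}\label{sec:main}

Let $\cM=[0,1]^d$ and $\beta>0$. The H\"older norm $\|\cdot\|_\beta$ is the sum of the supremum norms of the derivatives of order at most $r=\lceil\beta\rceil-1$ and the $(\beta-r)$-H\"older seminorms of those of order $r$. We write $\cH_L$ for the set of pairs of probability densities on $\cM$ that satisfy the following two assumptions.

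\begin{assumption}[Smoothness]
$\|p\|_\beta\le L$ and $\|q\|_\beta\le L$.
\end{assumption}

\begin{assumption}[Positivity]
$p\ge1/L$ and $q\ge1/L$ on $\cM$.
\end{assumption}

For a set $\cU$ of pairs and a target $F=F(p,q)$, define
\begin{align}
 \delta_{n,N}(\cU):=\inf_{\mathcal K}\sup_{(p,q)\in\cU}
 \TV\bigl(\mathcal K(P^{\otimes n}\otimes Q^{\otimes n}),F^{\otimes N}\bigr),
\end{align}
where $\mathcal K$ ranges over all Markov kernels. Given $(p,q)\in\cH_L$, let $\cU_\rho$ be the set of pairs of densities within $\rho$ of $(p,q)$ in $\|\cdot\|_\beta$. We always take $\rho$ so small that these densities are uniformly positive and, for the Chernoff target, uniformly distinct. The \textbf{capacity at $(p,q)$} is the supremum of the $R>0$ such that
\begin{align}
 \delta_{n,\lfloor Rn\rfloor}(\cU_\rho)\to0\quad\text{for some }\rho>0,
\end{align}
and is zero if there is no such $R$.

\begin{remark}
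This local definition makes the converses strong: they hold even for a simulator that is told an arbitrarily small neighborhood of the truth. Our simulators do not need that information, as the last sentence of Theorems~\ref{thm:fixed} and~\ref{thm:chernoff} records.
\end{remark}

\subsection{Known Exponents}

\begin{theorem}\label{thm:fixed}
Let $(p,q)\in\cH_L$, and let $(a,b)\in\R^2$ be different from $(0,0)$, $(1,0)$ and $(0,1)$. The capacity at $(p,q)$ for the target \eqref{eq:target} is the number $R_\beta$ in \eqref{eq:cap}. Moreover, for every $R>0$ and $\gamma\in(0,1)$, one sequence of simulators with $N=\lfloor Rn\rfloor$ has vanishing error uniformly over the pairs in $\cH_L$ with $R\le(1-\gamma)R_\beta$.
\end{theorem}

Inside $\Delta$ we can also say how many samples are obtainable when the capacity is zero.

\begin{theorem}\label{thm:rough}
Let $\beta\le d/4$, and let $(a,b)\in\Delta$ not be a vertex. There is $c_1>0$ such that $\delta_{n,N}(\cH_L)\to0$ if $N\le n^{4\beta/d}(\log n)^{-c_1}$. If $N\ge c_2n^{4\beta/d}$ for some $c_2>0$, then $\liminf\delta_{n,N}(\cU_\rho)>0$ for every $(p,q)\in\cH_L$ and $\rho>0$.
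\end{theorem}

\subsection{The Chernoff Distribution}

Let $P\ne Q$ and $F=P_{s^*}$. Write $s=s^*$, $t=1-s^*$ and $\sigma^2=\E_F[\ell^2]$, and evaluate $\bar\kappa,\bar\theta$ at $(a,b)=(s,t)$. For a function $y$, put $c_y:=\E_F[y\ell]/\sigma^2$ and $y^\perp:=y-c_y\ell$. Define
\begin{multline}\label{eq:kstar}
 \kappa_*:=\sup_y\Bigl\{\Var_P\Bigl[\frac fp\,(sy^\perp-c_y)\Bigr]\\
 +\Var_Q\Bigl[\frac fq\,(ty^\perp+c_y)\Bigr]\Bigr\},
\end{multline}
where the supremum is over $y$ with $\E_F[y]=0$ and $\E_F[y^2]=1$. The expression in braces is the efficient asymptotic variance for estimating the mean of $y$ under the Chernoff distribution.

\begin{theorem}\label{thm:chernoff}
Let $(p,q)\in\cH_L$ with $P\ne Q$. The capacity at $(p,q)$ for the target $P_{s^*}$ is
\begin{align}
 R^*_\beta=\begin{cases}
 1/\kappa_*, & \beta>d/2,\\
 1/\max\{\kappa_*,\bar\theta\}, & d/4<\beta\le d/2,\\
 0, & \beta\le d/4.
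 \end{cases}
\end{align}
Moreover, for every $R>0$ and $\gamma\in(0,1)$, one sequence of simulators with $N=\lfloor Rn\rfloor$ has vanishing error uniformly over the pairs in $\cH_L$ with $C(P,Q)\ge1/L$ and $R\le(1-\gamma)R^*_\beta$.
\end{theorem}

\subsection{Proofs of the Theorems}

The theorems follow from three propositions, together with one further construction for the unknown exponent.

\begin{proposition}[Achievability]\label{prop:ach}
Fix $\beta,L,R>0$, $\gamma\in(0,1)$ and a bounded set of exponents, and let $N=\lfloor Rn\rfloor$. There is a scale $h\asymp((\log n)^{c_3}/n)^{1/d}$, with $c_3$ a constant, such that the output of Algorithm~\ref{alg} is within $O(1/n)$ of $\widetilde F^{\otimes N}$ in total variation, for a nonrandom density $\widetilde f$ satisfying:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\|\widetilde f/f-1\|_\infty=O(h^\beta)$ in smooth mode, provided $R\bar\kappa\le1-\gamma$;
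\item $\|\widetilde f/f-1\|_\infty=O(h^{2\beta})$ in copy mode, provided $(a,b)\in\Delta$ and $R\bar\theta\le1-\gamma$.
\end{enumerate}
The bounds are uniform over these exponents and over the pairs in $\cH_L$ that meet the stated condition.
\end{proposition}

The proof is in Appendix~\ref{app:ach}. For the first converse, let $L^2_0$ denote square-integrable functions of mean zero. Perturb $p$ and $q$ to $p(1+\eta u)$ and $q(1+\eta v)$, with $(u,v)\in L^2_0(P)\oplus L^2_0(Q)$ bounded. The derivative of $\log f$ at $\eta=0$ is
\begin{align}
 \sD(u,v)=au+bv-\E_F[au+bv]\in L^2_0(F).
\end{align}
The adjoint is $\sD^\dagger y=(ayf/p,\,byf/q)$. Hence $\|\sD^\dagger y\|^2=\E_F[\kappa y^2]$ and $\|\sD\|^2=\bar\kappa$. For the Chernoff target, differentiating $D_{s^*}=0$ gives the derivative
\begin{align}
 \sD_*(u,v)&=\sD(u,v)+\dot s(u,v)\,\ell,\label{eq:Dstar}\\
 \dot s(u,v)&=-\sigma^{-2}\,\E_F[u-v+(su+tv)\ell].\label{eq:sdot}
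\end{align}
The two components of $\sD_*^\dagger y$ are the centered versions of the two functions in \eqref{eq:kstar}, so $\|\sD_*\|^2=\kappa_*$. Taking $y$ orthogonal to $1$ and $\ell$ and supported near a maximizer of $\kappa$ shows that $\kappa_*\ge\bar\kappa$.

\begin{proposition}[Information bound]\label{prop:info}
For every $\beta$, the capacity is at most $1/\bar\kappa$ for known exponents, and at most $1/\kappa_*$ for the Chernoff target.
\end{proposition}

\begin{proof}
Suppose $R\|\sD\|^2>1$. Choose a smooth direction $(u,v)$ with $R\|\sD(u,v)\|^2>\|(u,v)\|^2$ and perturb with $\eta=n^{-1/2}$. The perturbed pair eventually lies in $\cU_\rho$. By local asymptotic normality \cite{vdv}, the total variation distance between the two input laws tends to $2\Phi(\|(u,v)\|/2)-1$, where $\Phi$ is the standard normal distribution function. The distance between the two target laws tends to the larger number $2\Phi(\sqrt R\|\sD(u,v)\|/2)-1$. A kernel cannot increase total variation, so the error stays bounded away from zero. The same argument applies to $\sD_*$.
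\end{proof}

\begin{proposition}[Rough perturbations]\label{prop:conv}
Let $(p,q)\in\cH_L$ and $\rho>0$. Then $\liminf\delta_{n,N}(\cU_\rho)>0$ in each of the following cases:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $0<a<1$, $\beta\le d/4$ and $N\asymp n^{4\beta/d}$;
\item $a<0$;
\item $a+b>1$;
\item $a>0$ and $R\max_x af(x)/p(x)>1$.
\end{enumerate}
In \textup{(ii)--(iv)} we assume $\beta\le d/2$ and $N=\lfloor Rn\rfloor$ with $R>0$. The roles of $(p,a)$ and $(q,b)$ may be exchanged. Cases \textup{(i)} and \textup{(iv)} also hold for the Chernoff target, with $(a,b)=(s^*,1-s^*)$.
\end{proposition}

The proof is in Appendix~\ref{app:conv}. The idea of (i) is as follows. Let each tiny cell be flat, or be raised or lowered at random. By concavity, the target prefers the flat cells. But the observations can give almost no evidence that a cell is flat, so no simulator can share this preference.

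\begin{proof}[Proof of Theorems~\ref{thm:fixed}--\ref{thm:chernoff}]
The Hellinger bound gives
\begin{align}
 \TV(\widetilde F^{\otimes N},F^{\otimes N})=O\bigl(\sqrt N\,\|\widetilde f/f-1\|_\infty\bigr).
\end{align}
For $N\asymp n$ this vanishes in smooth mode if $\beta>d/2$, and in copy mode if $\beta>d/4$. This proves the uniform statement of Theorem~\ref{thm:fixed}. Since $\bar\kappa$ and $\bar\theta$ are continuous in $(p,q)$, the capacity is at least $R_\beta$. The reverse inequality follows from Proposition~\ref{prop:info} if $\beta>d/2$. For $\beta\le d/2$ it follows from Proposition~\ref{prop:conv}: use (ii) or (iii) outside $\Delta$, (iv) inside $\Delta$, and (i) if in addition $\beta\le d/4$. Here we use that $\delta_{n,N}$ is nondecreasing in $N$, and that a point of $\Delta$ other than a vertex has a coordinate in $(0,1)$.

For Theorem~\ref{thm:rough}, run copy mode at a small fixed rate and keep the first $N$ outputs. The error is $O(\sqrt Nh^{2\beta}+1/n)$. The converse is Proposition~\ref{prop:conv}(i).

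The converse of Theorem~\ref{thm:chernoff} follows from Propositions~\ref{prop:info} and~\ref{prop:conv}. Its uniform achievability statement is proved in Appendix~\ref{app:chernoff}, and by continuity it implies that the capacity is at least $R_\beta^*$.
\end{proof}

\section{Examples}

\subsection{The Geometric Mean}
For the known exponents $a=b=1/2$, the two positive capacities are
\begin{align}
 \frac1{\bar\kappa}=\frac{2C_{1/2}}{\cosh(\|\ell\|_\infty/2)},\qquad
 \frac1{\bar\theta}=2C_{1/2}\,e^{-\|\ell\|_\infty/2}.
\end{align}
Both equal $2$ at $P=Q$, and they differ whenever $P\ne Q$.

The truncated Gaussians on $[0,1]$ studied in \cite{aj}, with location parameters $0.4$ and $0.6$ and scale $0.2$, have $\|\ell\|_\infty=2.5$ and $C_{1/2}\approx0.893$. The capacity at this pair is about $0.946$ if $\beta>1/2$, about $0.512$ if $1/4<\beta\le1/2$, and zero if $\beta\le1/4$. Here $\beta$ describes the neighboring densities that the simulator must also handle.

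\subsection{Products and Tempering}
For the product $pq$, the capacity is $\int pq\,/\max_x(p+q)$ if $\beta>d/2$, and zero otherwise. For the tempered density $p^a$ at the uniform $p$, it is $1/a^2$ if $\beta>d/2$. If $d/4<\beta\le d/2$, it drops to $1/a$ for $0<a<1$, and to zero for $a>1$ or $a<0$.

\section{Conclusion}

We determined the exact rate at which samples of two positive H\"older densities can be converted into samples of a geometric mixture, both for known exponents and for the Chernoff distribution. Sampling from the Chernoff distribution at a positive rate is possible exactly when $\beta>d/4$. The rate allowed by Fisher information is always attained when $\beta>d/2$, and between the two thresholds the supply of observations to copy imposes a second limit.\\

The results are asymptotic, and the logarithmic powers in our construction are too large for practical use. We assume that the densities are bounded away from zero and that $\beta$ and $L$ are known. When the capacity is zero, we have found the number of obtainable samples only for known exponents in $\Delta$, and only up to logarithmic factors.

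\begin{thebibliography}{99}
\bibitem{chernoff} H. Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol. 23, pp. 493--507, 1952.
\bibitem{hurley} M. B. Hurley, ``An information theoretic justification for covariance intersection and its generalization,'' in \emph{Proc. Int. Conf. Information Fusion}, 2002.
\bibitem{nielsen} F. Nielsen, ``An information-geometric characterization of Chernoff information,'' \emph{IEEE Signal Process. Lett.}, vol. 20, 2013.
\bibitem{aj} K. Aksoy and P. Jung, ``On the estimation of Chernoff information,'' arXiv:2608.17916, 2026.
\bibitem{hinton} G. E. Hinton, ``Training products of experts by minimizing contrastive divergence,'' \emph{Neural Comput.}, vol. 14, 2002.
\bibitem{ho} J. Ho and T. Salimans, ``Classifier-free diffusion guidance,'' arXiv:2207.12598, 2022.
\bibitem{PS} B. P\'oczos and J. Schneider, ``On the estimation of $\alpha$-divergences,'' in \emph{Proc. AISTATS}, 2011.
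\bibitem{cine} A. Nichani, H. Hsu, C.-F. Chen, and H. Jeong, ``Does privacy always harm fairness? Data-dependent trade-offs via Chernoff information neural estimation,'' arXiv:2601.13698, 2026.
\bibitem{BM} L. Birg\'e and P. Massart, ``Estimation of integral functionals of a density,'' \emph{Ann. Statist.}, vol. 23, 1995.
\bibitem{laurent} B. Laurent, ``Efficient estimation of integral functionals of a density,'' \emph{Ann. Statist.}, vol. 24, 1996.
\bibitem{KKPW} A. Krishnamurthy, K. Kandasamy, B. P\'oczos, and L. Wasserman, ``Nonparametric estimation of R\'enyi divergence and friends,'' in \emph{Proc. ICML}, 2014.
\bibitem{KO} M. S. Keane and G. L. O'Brien, ``A Bernoulli factory,'' \emph{ACM Trans. Model. Comput. Simul.}, vol. 4, 1994.
\bibitem{NP} \c{S}. Nacu and Y. Peres, ``Fast simulation of new coins from old,'' \emph{Ann. Appl. Probab.}, vol. 15, 2005.
\bibitem{power} ``Exact probability powering from samples alone at the collision scale,'' arXiv:2612.47133.
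\bibitem{AGHSV} B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant, ``On the statistical complexity of sample amplification,'' arXiv:2201.04315, 2022.
\bibitem{LBP} M. Lou, G. Bresler, and A. Pananjady, ``Computationally efficient reductions between some statistical models,'' arXiv:2402.07717, 2024.
\bibitem{lecam} L. Le Cam, ``Sufficiency and approximate sufficiency,'' \emph{Ann. Math. Statist.}, vol. 35, 1964.
\bibitem{marvian} I. Marvian, ``Operational interpretation of quantum Fisher information in quantum thermodynamics,'' \emph{Phys. Rev. Lett.}, vol. 129, 2022.
\bibitem{nussbaum} M. Nussbaum, ``Asymptotic equivalence of density estimation and Gaussian white noise,'' \emph{Ann. Statist.}, vol. 24, 1996.
\bibitem{BZ} L. D. Brown and C.-H. Zhang, ``Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2,'' \emph{Ann. Statist.}, vol. 26, 1998.
\bibitem{BCLZ} L. D. Brown, A. V. Carter, M. G. Low, and C.-H. Zhang, ``Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift,'' \emph{Ann. Statist.}, vol. 32, 2004.
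\bibitem{vdv} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
\bibitem{ZS} A. M. Zubkov and A. A. Serov, ``A full proof of universal inequalities for the distribution function of the binomial law,'' arXiv:1207.3838, 2012.
\end{thebibliography}

\onecolumn
\appendices

\section{Proof of Lemma~\ref{lem:count}}\label{app:count}

Auxiliary notation is local to each appendix. We write $x\lesssim y$ for $x=O(y)$.

\subsection{A Quantile Coupling}

\begin{lemma}\label{lem:quantile}
Let $G$ be standard normal, and let $A$ be the quantile of $\Poi(\lambda)$ at level $\Phi(G)$. Then $|A-\lambda-\sqrt\lambda G|\lesssim1+G^2$, with an absolute constant.
\end{lemma}

\begin{proof}
Put $g_\lambda(x):=\operatorname{sgn}(x-\lambda)\sqrt{2(x\log(x/\lambda)-x+\lambda)}$ for $x\ge0$. The binomial inequalities of \cite{ZS} give, in the Poisson limit,
\begin{align}
 \PP(A\le k-1)\le\Phi(g_\lambda(k))\le\PP(A\le k),\qquad k\ge1.
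\end{align}
Hence $G\le g_\lambda(A+1)$, and $G>g_\lambda(A-1)$ if $A\ge2$. There are two possibilities.

If $G=g_\lambda(x)$ for some $x\ge0$ with $|x-A|\le1$, we use $|x-\lambda-\sqrt\lambda g_\lambda(x)|\lesssim g_\lambda(x)^2$. By scaling it suffices to check this for $\lambda=1$, where the ratio of the two sides is bounded near $x=0$, near $x=1$ and at infinity.

Otherwise $A\le1$ and $G<g_\lambda(0)=-\sqrt{2\lambda}$, and then $\lambda+\sqrt\lambda|G|\le2G^2$.
\end{proof}

\subsection{Expansion of the Likelihood Ratios}

The likelihood ratio of $\Poi(\lambda+\sqrt\lambda w)$ to $\Poi(\lambda)$ at the point $\lambda+\sqrt\lambda x$ is
\begin{align}
 \cL_\lambda(x,w)=(1+w/\sqrt\lambda)^{\lambda+\sqrt\lambda x}e^{-\sqrt\lambda w}.
\end{align}
Put $z:=(\sqrt\lambda u,\sqrt\mu v)$, so that $|z|\lesssim\sqrt K\delta\le K^{-1/2}$. Define
\begin{align}
 w(z):=\sqrt\nu\Bigl[(1+z_1/\sqrt\lambda)^a(1+z_2/\sqrt\mu)^b-1\Bigr],\qquad
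 \rho:=\bigl(a\sqrt{\nu/\lambda},\,b\sqrt{\nu/\mu}\bigr).
\end{align}
Then $|\rho|\le1$ by \eqref{eq:fisher}, and $w(z)=\rho\cdot z+O(K^{-1/2})$ on the complex unit polydisc. Define polynomials by
\begin{align}
 \cL_\lambda(x_1,z_1)\cL_\mu(x_2,z_2)&=\sum_\alpha U_\alpha(x)z^\alpha, &
 e^{x\cdot z-|z|^2/2}&=\sum_\alpha U^0_\alpha(x)z^\alpha,\label{eq:gen1}\\
 \cL_\nu(y,w(z))&=\sum_\alpha V_\alpha(y)z^\alpha, &
 e^{y\rho\cdot z-(\rho\cdot z)^2/2}&=\sum_\alpha V^0_\alpha(y)z^\alpha.\label{eq:gen2}
\end{align}
We have $\log\cL_\lambda(x,w)=x\{w+O(K^{-1/2})\}-w^2/2+O(K^{-1/2})$ on bounded complex discs, where the error terms are analytic in $w$, do not depend on $x$, and vanish at $w=0$. So for $|\alpha|\le J$ the four polynomials have degree at most $J$, and the coefficients of $U_\alpha-U_\alpha^0$ and $V_\alpha-V_\alpha^0$ are $O(K^{-1/2})$.

On the unit polydisc the two Poisson likelihood ratios are at most $e^{O(1+|x|)}$ and $e^{O(1+|y|)}$. By Cauchy's estimate, truncating their series at degree $J$ makes an error $O(|z|^{J+1})$ in $L^1$ of the laws at $z=0$.

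Below, sums over $\alpha$ run over $1\le|\alpha|\le J$. We construct two ways to process a batch of data. A batch of length $T$ is a pair of independent counts with laws $\Poi(T\lambda(1+u))$ and $\Poi(T\mu(1+v))$.

\subsection{Short Batches}

Let $G=(G_1,G_2)$ and $G'$ be independent and standard normal, and put $G_3:=\rho\cdot G+\sqrt{1-|\rho|^2}\,G'$. Let $A,B,M$ be the quantile transforms of $G_1,G_2,G_3$ with laws $\Poi(\lambda),\Poi(\mu),\Poi(\nu)$. Write $x=(x_1,x_2)$ and $y$ for their standardized versions, and $\E_0$ for expectation under this coupling.

Given a batch of length $1$, the short kernel draws from the conditional law of $M$ given that $(A,B)$ equals the batch. Its output has density
\begin{align}\label{eq:short}
 \E_0[\cL_\lambda(x_1,z_1)\cL_\mu(x_2,z_2)\mid M]
 =1+\sum_\alpha z^\alpha(V_\alpha-e_\alpha)+O_{L^1}(|z|^{J+1})
\end{align}
with respect to $\Poi(\nu)$, where $e_\alpha:=V_\alpha(y)-\E_0[U_\alpha(x)\mid M]$. Both $V_\alpha$ and $e_\alpha$ have mean zero under $\Poi(\nu)$.

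The conditional expectation given $G_3$ of the Gaussian generating function in \eqref{eq:gen1}, at $x=G$, is the one in \eqref{eq:gen2} at $y=G_3$. Thus $\E_0[U^0_\alpha(G)\mid G_3]=V^0_\alpha(G_3)$. As $M$ is a function of $G_3$,
\begin{align}
 e_\alpha=\E_0\bigl[V_\alpha(y)-V^0_\alpha(G_3)+U^0_\alpha(G)-U_\alpha(x)\bigm| M\bigr].
\end{align}
By Lemma~\ref{lem:quantile}, the expression inside is $O(K^{-1/2}(1+|G|+|G_3|)^{2J})$. Jensen's inequality and the Gaussian moments give, for all $r\ge1$,
\begin{align}\label{eq:emom}
 \|e_\alpha\|_{L^r}\lesssim K^{-1/2}r^J,\qquad \|V_\alpha\|_{L^r}\lesssim r^J.
\end{align}

\subsection{Long Batches}

Put $\eta:=K^{-1/2}$, $T:=K^{1/4}$ and
\begin{align}
 R_\alpha:=V_\alpha+\frac{1-\eta}{\eta}\,e_\alpha .
\end{align}
Then $R_\alpha$ has mean zero and $\|R_\alpha\|_{L^r}\lesssim r^J$, by \eqref{eq:emom}.

Given a batch of length $T$, let $x^+$ be its counts standardized with the means $T\lambda,T\mu$, and let $U^+_\alpha$ be the polynomials \eqref{eq:gen1} for these means. The expectation of $\cL_\lambda(\cdot,w)$ under $\Poi(\lambda+\sqrt\lambda w')$ is $e^{ww'}$. Comparing coefficients shows that
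\begin{align}
 \widehat z_\alpha:=\alpha!\,T^{-|\alpha|/2}U^+_\alpha(x^+)
\end{align}
is an unbiased estimator of $z^\alpha$. Since $\sqrt T|z|\lesssim1$, we have $\|x^+\|_{L^r}\lesssim r$ and hence $\|\widehat z_\alpha\|_{L^r}\lesssim T^{-1/2}r^J$.

Put $W:=\sum_\alpha\widehat z_\alpha R_\alpha$. The signed measure $(1+W)\Poi(\nu)$ has total mass one, and the long kernel draws from its normalized positive part. This changes the measure, in $L^1$, by twice its negative mass. Let $W$ be evaluated at an independent $\Poi(\nu)$ variable, and take $r=K^{1/(32J)}$. Then $\|W\|_{L^r}\lesssim K^{-1/8}r^{2J}=K^{-1/16}$, so for large $K$ the expected negative mass is
\begin{align}
 \E[(1+W)_-]\le\E|W|^r\le e^{-r}.
\end{align}
The output of the long kernel therefore has density
\begin{align}\label{eq:long}
 1+\sum_\alpha z^\alpha R_\alpha+O_{L^1}(e^{-r}).
\end{align}

\subsection{Combining the Batches}

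Use the long kernel with probability $\eta$ and the short kernel otherwise. In the mixture of \eqref{eq:short} and \eqref{eq:long} the terms $e_\alpha$ cancel. By \eqref{eq:gen2}, the output is within $O(e^{-r}+|z|^{J+1})$ of $\Poi(\nu(1+u)^a(1+v)^b)$.

Repeat this $K$ times independently and add the outputs. To obtain the batches, attach independent uniform times in $[0,K']$ to the units of the two input counts, and read off consecutive time intervals of the required lengths. The total length exceeds $K'$ only if there are more than $2\sqrt K$ long batches, which has probability at most $e^{-\sqrt K/3}$. Adding the errors proves Lemma~\ref{lem:count}.\qed

\section{Proof of Proposition~\ref{prop:ach}}\label{app:ach}

On a failure event the algorithm returns arbitrary points. Subscripts $I$ and $B$ denote averages over the sets $I$ and $B$. Note that $\bar\kappa\le(a+b)\bar\theta\le\bar\theta$ on $\Delta$, so $R\bar\kappa\le1-\gamma$ in both modes.

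\subsection{Splitting and Pilot Estimates}

Choose $\varepsilon\in(0,1/3)$ so small that $(1+\varepsilon)(1-\gamma)\le(1-\gamma/2)(1-\varepsilon)(1-3\varepsilon)$, and put $n':=(1-3\varepsilon)n$. Outside an event of exponentially small probability, $X^n$ supplies three independent Poisson processes: a pilot and an auxiliary process with intensity $\varepsilon np$, and a main process with intensity $n'p$. We split $Y^n$ in the same way.

Histograms of the pilot processes, with bins of side about $n^{-1/(2d)}$, give estimates $\widehat p,\widehat q$ with relative error at most $n^{-2c_0}$ everywhere, with probability $1-O(1/n)$. Here $c_0\in(0,1/4)$ is a small constant depending on $\beta$ and $d$. We condition on such a pilot and put
\begin{align}
 w:=\frac{(1+\varepsilon)N}{(1-\varepsilon)\int\widehat p^{\,a}\widehat q^{\,b}}.
\end{align}

Fix $J$ with $c_0(J+1)>3$, let $c=1/(40J)$, and put $K:=\lceil(\log n)^{2/c}\rceil$. Divide $\cM$ into cubic \emph{blocks} of side $h$, and each block into $m^d$ cubic \emph{cells} of volume $v=(h/m)^d$. The constant $m$ is chosen below, and $h$ is chosen so that $nv\asymp K^2$.

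\subsection{Counts and Positions}

In a cell $I$ the main counts are Poisson with means $n'vp_I$ and $n'vq_I$. Apply Lemma~\ref{lem:count} with
\begin{align}
 \lambda=n'v\widehat p_I/K',\qquad \mu=n'v\widehat q_I/K',\qquad
 \nu=wv\,\widehat p_I^{\,a}\widehat q_I^{\,b}/K,\qquad\delta=n^{-c_0}.
\end{align}
These means are of order $K$, and the left side of \eqref{eq:fisher} is at most $1-\gamma/2+o(1)$. There are fewer than $n$ cells. So, up to a total error $O(1/n)$, we obtain independent counts
\begin{align}
 M_I\sim\Poi(wv\,p_I^aq_I^b).
\end{align}

In smooth mode every point has type $0$. In copy mode the points independently receive type $P$, $Q$ or $0$, with probabilities $a$, $b$ and $1-a-b$. Points of type $0$ are placed uniformly in $I$. Points of type $P$ or $Q$ are placed at distinct points of the corresponding main process in $I$, taken in random order.

The positions of the main $P$-points in $I$ may be regarded as an initial segment of an infinite i.i.d.\ sequence with density $p/(vp_I)$, independent of all counts. We analyze the algorithm as if it could read this whole sequence. This matters only if demand exceeds supply. The condition $R\bar\theta\le1-\gamma$ gives $awv\,p_I^aq_I^b\le(1-\gamma/3)n'vp_I$, and the same holds for $Q$. By the Poisson tail bounds, applied separately to demand and supply, a shortage in some cell has probability $O(1/n)$.

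In copy mode the three types therefore form independent Poisson processes, with intensities
\begin{align}\label{eq:types}
 wp_I^aq_I^b\,\frac{a\,p(x)}{p_I},\qquad wp_I^aq_I^b\,\frac{b\,q(x)}{q_I},\qquad wp_I^aq_I^b\,(1-a-b),\qquad x\in I.
\end{align}
In smooth mode there is one process, with intensity $wp_I^aq_I^b$.

\subsection{Thinning}

Fix a block $B$. Let $1,\chi_1,\dots,\chi_k$ be a basis of the polynomials of degree at most $\lceil\beta\rceil-1$, orthonormal for the uniform law on $B$ and obtained by rescaling a fixed basis. Put $\pi:=\E[\chi(X)\mid X\in B]\in\R^k$, so that $|\pi|\lesssim h^{\min\{\beta,1\}}$. The projection of $p$ on these polynomials is $p_B(1+\pi\cdot\chi)$, and it is within $O(h^\beta)$ of $p$ on $B$. For $x$ in a cell $I\subset B$, define
\begin{align}
 U(x):=\frac{1+\pi\cdot\chi(x)}{1+\pi\cdot\chi_I},\qquad \widetilde p(x):=p_IU(x).
\end{align}
Then $p/\widetilde p=1+O(h^\beta)$. Define $\pi'$, $V$ and $\widetilde q$ from $q$ in the same way. Give a point at $x$ the weight
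\begin{align}
 \omega=U^{a-1}V^b,\qquad \omega=U^aV^{b-1},\qquad\text{or}\qquad \omega=U^aV^b,
\end{align}
according to whether its type is $P$, $Q$ or $0$. The weight is unknown, but we can toss a coin whose bias is almost proportional to it.

Since $|\chi(x)-\chi_I|\lesssim1/m$, for large $m$ the function $\omega-1$ is analytic in $(\pi,\pi')$ and is $O(1/m)$ on a fixed complex polydisc around the origin. Its Taylor polynomial of degree $j:=\lceil2\beta\rceil+1$ thus has coefficients $O(1/m)$, and approximates it within $O(h^{2\beta})$. Replace each monomial in this polynomial by a product of basis functions evaluated at distinct auxiliary points of $B$. Using $j$ points from each auxiliary process, we obtain a random variable $\Omega$ with
\begin{align}
 \E[\Omega]=\omega-1+O(h^{2\beta}),\qquad |\Omega|\le c_4/m,
\end{align}
where $c_4$ does not depend on $m$.

Let $\varepsilon'\in(0,\varepsilon]$ and $m\ge c_4/\varepsilon'$. Keep each point outright with probability $1-2\varepsilon'$. Otherwise compute $\Omega$ from fresh auxiliary points, and keep the point with probability
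\begin{align}
 \frac12+\frac{(1-\varepsilon')\Omega}{2\varepsilon'}\in[0,1].
\end{align}
The points survive independently, with probabilities $(1-\varepsilon')(\omega+O(h^{2\beta}))$.

The demand for auxiliary points in $B$ is $j$ times a Poisson variable of mean $O(\varepsilon'nh^d)$, with a constant independent of $m$. The supply is Poisson with mean at least $\varepsilon nh^d/L$. We fix $\varepsilon'$ so small that the mean demand is at most half the mean supply, and then fix $m$. As before, a shortage in some block has probability $O(1/n)$.

\subsection{The Output}

Up to a factor $1+O(h^{2\beta})$, the survivors form a Poisson process with intensity $(1-\varepsilon')w\,\widetilde p^{\,a}\widetilde q^{\,b}$ in smooth mode. By \eqref{eq:types}, in copy mode the intensity is
\begin{align}
 (1-\varepsilon')w\,\widetilde p^{\,a}\widetilde q^{\,b}\Bigl(1-a-b+a\frac p{\widetilde p}+b\frac q{\widetilde q}\Bigr).
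\end{align}
These equal $(1-\varepsilon')wp^aq^b$ up to factors $1+O(h^\beta)$ and $1+O(h^{2\beta})$, respectively. The pilot enters the intensity only through the scalar $w$, so the normalized intensity $\widetilde f$ is nonrandom. The expected number of survivors is at least $(1+\varepsilon-o(1))N$. Hence there are at least $N$ of them outside an event of exponentially small probability, and $N$ survivors in random order are i.i.d.\ with density $\widetilde f$.\qed

\section{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

We put a prior on $\cU_\rho$ and show that the average error stays bounded away from zero. ``With high probability'' means with probability tending to one.

\subsection{The Prior}

In cases (i)--(iii) let $U=\cM$. In case (iv), use continuity to choose a cube $U$ with
\begin{align}\label{eq:U}
 Ra\,F(U)>P(U).
\end{align}
Let $\lambda\in(0,1/4)$ be a small constant, to be fixed below. Divide $U$ into $k\asymp n$ equal cubes $I_j$, with $k$ so large that
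\begin{align}\label{eq:sparse}
 4(n+N)\,|I_j|\,\max_x\max\{p,q,f\}\le\lambda.
\end{align}
Let $\psi_j:\cM\to[0,1]$ be rescaled copies of one smooth bump. We take $\psi_j$ supported in the interior of $I_j$ and equal to one on a \emph{core} that carries a fraction at least $1-\lambda$ of $F(I_j)$. Let $\xi_j\in\{-1,0,1\}$ be i.i.d.\ and put
\begin{align}
 \zeta:=\sum_j\xi_j\psi_j,\qquad \epsilon:=c_5k^{-\beta/d},\qquad p_\xi\propto p(1+\epsilon\zeta).
\end{align}
In case (iii) take $q_\xi\propto q(1+\epsilon\zeta)$ and $g:=a+b$. In the other cases take $q_\xi=q$ and $g:=a$. If $c_5>0$ is small enough, then $(p_\xi,q_\xi)\in\cU_\rho$ for every $\xi$. The target density is $f_\xi\propto f(1+\epsilon\zeta)^g$.

Each cell receives a label $\sigma_j$, uniform on $\{-1,1\}$. In case (i), $\xi_j$ takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and $\sigma_j:=1-2\xi_j^2$. In the other cases $\xi_j$ is a uniform sign, with $\sigma_j:=-\xi_j$ in (ii) and $\sigma_j:=\xi_j$ in (iii) and (iv).

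We compare two joint laws of $(\xi,Z^N)$. Under the \emph{ideal} law, $Z^N\sim F_\xi^{\otimes N}$. Under the \emph{simulated} law, $Z^N$ is the output of an arbitrary simulator. Their total variation distance is at most the average error of that simulator.

\subsection{The Posterior under the Simulated Law}

The normalizing constant $z_\xi=\int p(1+\epsilon\zeta)$ couples the cells. To remove it, introduce a clock $\tau_X$ that, given $\xi$, is independent of everything else and is Gamma distributed with shape $n$ and rate $z_\xi$. In case (iii), introduce $\tau_Y$ in the same way. In the other cases $Y^n$ carries no information on $\xi$, and ``observations'' will mean the $X_i$ only.

The joint likelihood of the observations and clocks factorizes over the cells. The factor for $I_j$ is
\begin{align}\label{eq:lik}
 e^{-\epsilon\xi_j\lambda_j}\prod_{x\text{ observed in }I_j}(1+\epsilon\xi_j\psi_j(x)),
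\end{align}
where $\lambda_j=\tau_X\int p\psi_j$, with $\tau_Y\int q\psi_j$ added in case (iii). Given the data, the output is independent of $\xi$. So given the data, the clocks and the output, the $\xi_j$ are independent. Write $\E'$ for this conditional expectation, and $n_j$ for the number of observations in $I_j$.

With high probability the following statements hold:
\begin{align}\label{eq:good}
 \max_j\lambda_j\le\lambda,\qquad \max_jn_j\le\log n,\qquad
 \sum_j\binom{n_j}{2}\le\lambda n,\qquad \#\{i:X_i\in U\}\le(1+o(1))nP(U).
\end{align}
Indeed, the clocks are at most $2n$ with high probability, which with \eqref{eq:sparse} gives the first. The second is a union bound. The sum in the third has mean at most $(1/2+o(1))\lambda n$ and variance $O(n)$, and the fourth is the law of large numbers.

On this event, $\max_j|\E'\sigma_j|=o(1)$. In cases (ii)--(iv), half the posterior log-odds of $\xi_j=1$ is $\sum_x\artanh(\epsilon\psi_j(x))-\epsilon\lambda_j$. Hence
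\begin{align}\label{eq:simlin}
 -\lambda\epsilon\le\E'\xi_j\le n_j\artanh\epsilon.
\end{align}

In case (i), let $e_1$ and $e_2$ be the first two elementary symmetric polynomials of the numbers $\psi_j(x)\in[0,1]$ in \eqref{eq:lik}. The posterior odds of $\xi_j\ne0$ against $\xi_j=0$ are
\begin{align}
 1+\epsilon^2\bigl(e_2-\lambda_je_1+\lambda_j^2/2\bigr)+O\bigl((\epsilon\log n)^3\bigr).
\end{align}
If $e_1\le2$, the bracket is at least $-2\lambda$. If $e_1>2$, then $e_2\ge(e_1^2-e_1)/2\ge e_1/2$, and the bracket is nonnegative. Since $\epsilon$ is polynomially small in $n$, we get, for every cell and large $n$,
\begin{align}\label{eq:simquad}
 \E'\sigma_j\le3\lambda\epsilon^2.
\end{align}

\subsection{The Posterior under the Ideal Law}

Call a cell \emph{marked} if it contains exactly one output point and that point lies in its core. By \eqref{eq:sparse}, the expected number of marked cells given $\xi$ is at least $(1-\lambda)^2(1-o(1))NF(U)$. Moving one point changes this number by at most two, so its variance is $O(N)$. With high probability there are thus at least
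\begin{align}
 m:=\lfloor(1-3\lambda)NF(U)\rfloor
\end{align}
marked cells.

Introduce a Gamma clock $\tau_Z$ with shape $N$ and rate $\int f(1+\epsilon\zeta)^g$. With high probability $\tau_Z\le2N$. Given $(Z^N,\tau_Z)$ the $\xi_j$ are independent; write $\E''$ for the conditional expectation. The likelihood factor of a marked cell is
\begin{align}
 (1+\epsilon\xi_j)^g\exp\Bigl(-\tau_Z\int f\,[(1+\epsilon\xi_j\psi_j)^g-1]\Bigr)
 =(1+\epsilon\xi_j)^g\exp\bigl(-g\epsilon\xi_j\lambda_j'+O(\lambda\epsilon^2)\bigr),
\end{align}
with $\lambda_j':=\tau_Z\int f\psi_j\le\lambda$. Expanding in $\epsilon$ gives, uniformly over the marked cells,
\begin{align}
 \E''\sigma_j&=\tfrac14\epsilon^2\bigl(a(1-a)+O(\lambda)+o(1)\bigr)&&\text{in case (i)},\label{eq:idquad}\\
 \E''\sigma_j&=\epsilon\bigl(|g|+O(\lambda)+o(1)\bigr)&&\text{in cases (ii)--(iv)}.\label{eq:idlin}
\end{align}
The constants in $O(\lambda)$ depend only on $g$.

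\subsection{The Test}

When there are at least $m$ marked cells, let $S$ be the set of the first $m$. Under the ideal law, \eqref{eq:idquad} and \eqref{eq:idlin} give a deterministic lower bound $\mu_1$ on $m^{-1}\sum_{j\in S}\E''\sigma_j$. Under the simulated law, on the event \eqref{eq:good}, the average $m^{-1}\sum_{j\in S}\E'\sigma_j$ is at most $\mu_0$ for every set $S$ of $m$ cells, where
\begin{align}
 \mu_0=\begin{cases}
 3\lambda\epsilon^2 & \text{in (i)},\\
 \lambda\epsilon & \text{in (ii)},\\
 (1+o(1))\,\epsilon\,(1+\lambda n/m) & \text{in (iii)},\\
 (1+o(1))\,\epsilon\,nP(U)/m & \text{in (iv)}.
 \end{cases}
\end{align}
This follows from \eqref{eq:simquad} and \eqref{eq:simlin}. In (iii) we used $n_j\le1+\binom{n_j}2$, and in (iv) that the cells are disjoint subsets of $U$.

Now fix $\lambda$ small. Then $\mu_1-\mu_0\gtrsim\epsilon^2$ in (i) and $\mu_1-\mu_0\gtrsim\epsilon$ in the other cases, using $a+b>1$ in (iii) and \eqref{eq:U} in (iv). Since $\epsilon\asymp n^{-\beta/d}$ and $m\asymp N$, the hypotheses on $\beta$ and $N$ give $\sqrt m(\mu_1-\mu_0)\ge c_6$ for a constant $c_6>0$.

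Consider the event that there are at least $m$ marked cells and $\sum_{j\in S}\sigma_j>m(\mu_0+\mu_1)/2$. Under either conditioning, $S$ is fixed and its labels are independent signs with means $o(1)$. By the Berry--Esseen theorem, the event has probability at least $\Phi(c_6/2)-o(1)$ under the ideal law and at most $\Phi(-c_6/2)+o(1)$ under the simulated law. This proves the proposition for known exponents.

\subsection{The Chernoff Target}

The argument above remains valid for a deterministic sequence of exponents converging to $(a,b)$. On $\cU_\rho$, the derivative $\partial_sD_s=\Var_{P_s}[\ell]$ is bounded below for $s\in[0,1]$, and $D_s$ is Lipschitz in $(p,q)$ for the $L^1$ distance. Hence so is $s^*$.

Changing one $\xi_j$ changes $p_\xi$ by $O(\epsilon/k)$ in $L^1$. By the Efron--Stein inequality, the Chernoff parameter $s^*(\xi)$ has variance $O(\epsilon^2/k)$, and its mean $\bar s_n$ tends to $s^*(p,q)$. Replacing the target exponent $s^*(\xi)$ by $\bar s_n$ changes the average error by
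\begin{align}
 O\bigl(\sqrt N\,\E|s^*(\xi)-\bar s_n|\bigr)=O\bigl(\epsilon\sqrt{N/k}\bigr)=o(1).
\end{align}
The bound for the exponents $(\bar s_n,1-\bar s_n)$ now applies.\qed

\section{Achievability in Theorem~\ref{thm:chernoff}}\label{app:chernoff}

Let $\beta>d/4$. Running Algorithm~\ref{alg} at a root-$n$ estimate of $s^*$ is not enough, because the estimation error is detectable from $N\asymp n$ outputs. We remove it by replacing about $\sqrt N\log n$ of the outputs.

\subsection{Preliminary Estimates}

Put $\epsilon_n:=(\log n/n)^{\beta/(2\beta+d)}$, so that $\epsilon_n^3=o(n^{-1/2})$. Set aside a small fixed fraction of each sample and split it into three equal parts. From now on, $n$ denotes the size of the remaining samples and $R:=\lim N/n$. If the fraction is small enough, then $R\le(1-\gamma/2)R_\beta^*$.

From the first part compute the projection estimators $\widehat p,\widehat q$ onto piecewise polynomials of degree $\lceil\beta\rceil-1$, on a dyadic grid of side of order $\epsilon_n^{1/\beta}$. They integrate to one. By the usual bias bound and Bernstein's inequality, their supremum-norm error is $O(\epsilon_n)$ with probability tending to one.

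\begin{lemma}\label{lem:efficient}
Fix such $\widehat p,\widehat q$. Let $\Psi(x,y,z)$ and its derivatives in $(y,z)$ up to order three be bounded on $\cM\times[1/(2L),2L]^2$ and measurable in $x$. From $n$ fresh observations of each distribution, $\int\Psi(x,p,q)\,dx$ can be estimated with error
\begin{align}
 \frac1n\sum_{i=1}^n\bigl(\psi_P(X_i)-\E_P\psi_P+\psi_Q(Y_i)-\E_Q\psi_Q\bigr)+o_{\PP}(n^{-1/2}),
\end{align}
where $\psi_P=\partial_y\Psi(\cdot,p,q)$ and $\psi_Q=\partial_z\Psi(\cdot,p,q)$. The remainder is uniform over $\cH_L$ and over $\Psi$ with a common bound.
\end{lemma}

\begin{proof}
Expand $\Psi$ to second order around $(\widehat p,\widehat q)$, with remainder $O(\epsilon_n^3)$. Estimating the linear term by sample means gives the displayed sum up to $O_{\PP}(\epsilon_nn^{-1/2})$. Each quadratic term has the form $\int\omega uv$, with $\omega$ known and bounded and $u,v\in\{p-\widehat p,\,q-\widehat q\}$.

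Let $\Pi$ be the projection onto piecewise polynomials on a finer dyadic grid with $k\asymp n/\log n$ cells. It fixes $\widehat p$ and $\widehat q$. So the bilinear form
\begin{align}
 \int\omega\,(u\,\Pi v+v\,\Pi u-\Pi u\,\Pi v)
\end{align}
differs from $\int\omega uv$ by $\int\omega(u-\Pi u)(v-\Pi v)=O(k^{-2\beta/d})=o(n^{-1/2})$. Its kernel is $O(k)$ on pairs of points in the same cell and vanishes elsewhere. Replace the unknown density in $u$ and the one in $v$ by the empirical measures of two disjoint half-samples. This estimates the form without bias and with variance $O(\epsilon_n^2/n+k/n^2)=o(1/n)$.
\end{proof}

The set of pairs in the theorem is compact in the supremum norm. On it, $\sigma^2$ is bounded below, $s^*$ is bounded away from $0$ and $1$, and both are Lipschitz in $(p,q)$. Hats will denote quantities computed from $(\widehat p,\widehat q)$; in particular $\widehat f$ is the Chernoff density of that pair.

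Start from its Chernoff parameter, which has error $O(\epsilon_n)$. Take two Newton steps $s\mapsto s-\widetilde D_s/\widehat\sigma^2$, where $\widetilde D_s$ estimates the ratio of integrals $D_s$ by Lemma~\ref{lem:efficient}, from the second and then the third part of the reserved data. Each step multiplies the error by $O(\epsilon_n)$ and adds $O_{\PP}(n^{-1/2})$. We obtain $s_0$ with $s_0-s^*=O_{\PP}(n^{-1/2})$.

\subsection{The Simulator}

In the notation of \eqref{eq:Dstar}, put
\begin{align}
 e:=\ell/\sigma,\qquad \sA:=\sqrt R\,\sD,\qquad \sA_*:=\sqrt R\,\sD_*=\sA+\langle\phi,\cdot\rangle\,e,
\end{align}
where $\phi$ represents the linear functional $\sqrt R\,\sigma\dot s$. Since $R\kappa_*<1$, the operator $\Sigma:=\mathrm{Id}-\sA_*\sA_*^\dagger$ on $L^2_0(F)$ is positive definite. Define
\begin{align}\label{eq:m}
 V:=\frac1{\langle e,\Sigma^{-1}e\rangle},\qquad m:=V\Sigma^{-1}e,\qquad\text{so that}\quad
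 \langle m,e\rangle=1,\quad\Sigma m=Ve.
\end{align}
The operator $\Sigma$ is multiplication by $1-R\kappa\ge\gamma/2$, plus a finite-rank operator built from bounded functions. All these functions depend continuously on $(p,q)$ in the supremum norm. The equation $\Sigma m=Ve$ then shows that $m$ is bounded and depends continuously on $(p,q)$ in the same norm. Thus $\widehat m$, $\widehat e$ and $\widehat V$ are consistent. The simulator has three steps.
\begin{enumerate}
\item Run Algorithm~\ref{alg} with exponents $(s_0,1-s_0)$, in smooth mode if $\beta>d/2$ and in copy mode otherwise. Call the output $Z^N$.
\item From the same data, estimate $\E_{P_{s_0}}[\widehat m]$ and $D_{s_0}$ by Lemma~\ref{lem:efficient}, and call the estimates $\widetilde M$ and $\widetilde D$. With $G$ an independent standard normal variable, put
\begin{align}
 H:=\sqrt N\Bigl(\widetilde M-\frac{\widetilde D}{\widehat\sigma}-\frac1N\sum_{i=1}^N\widehat m(Z_i)\Bigr)+\widehat V^{1/2}G.
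\end{align}
\item If $|H|\le\sqrt{\log n}$, replace each $Z_i$ independently, with probability $\eta:=N^{-1/2}\log n$, by a draw from the density $\widehat f\,(1+H\widehat e/\log n)$. Return the resulting sample $W^N$.
\end{enumerate}
The function in step 3 is a density for large $n$, because $\widehat e$ is bounded and $\int\widehat f\,\widehat e=0$.\\

By compactness and tightness, it suffices to prove that the error vanishes along sequences of the following kind. The true pairs $(p_n,q_n)$ converge uniformly to a pair $(p,q)$. The reserved data are fixed, the error of $(\widehat p,\widehat q)$ is $O(\epsilon_n)$, and $\sigma\sqrt N(s_n^*-s_0)\to\tau\in\R$. The operators and the quantities $e,m,V,\phi$ now refer to the limit pair.

Let $F_0$ be the mixture of $(p_n,q_n)$ with exponent $s_0$. Since $\kappa_*\ge\bar\kappa$, the condition of Proposition~\ref{prop:ach} holds with a fixed margin, also for nearby pairs in $\cH_{2L}$; we tune Algorithm~\ref{alg} to that class. In particular, the law of $Z^N$ is within $o(1)$ of $F_0^{\otimes N}$. Define the centered sums
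\begin{align}
 S(u,v):=\frac1{\sqrt n}\sum_{i=1}^n\bigl(u(X_i)-\E_{P_n}u+v(Y_i)-\E_{Q_n}v\bigr),\qquad
 T_y(Z):=\frac1{\sqrt N}\sum_{i=1}^N\bigl(y(Z_i)-\E_{F_0}y\bigr).
\end{align}

\subsection{The Conditional Law of $H$}

The next lemma is a version of the convolution theorem \cite{vdv}. It shows that accuracy alone determines the joint behavior of a simulator's input and output.

\begin{lemma}\label{lem:convolution}
For every bounded $\varphi\in L^2_0(P)\oplus L^2_0(Q)$, the conditional law of $S(\varphi)-T_{\sA\varphi}(Z)$ given $Z^N$ converges weakly, in probability, to $\cN(0,\|\varphi\|^2-\|\sA\varphi\|^2)$.
\end{lemma}

\begin{proof}
First let $\varphi=(u,v)$ be smooth, and fix $\lambda\in\R$. Perturb $(p_n,q_n)$ in the direction $\varphi$, recentered under $(P_n,Q_n)$, with step $\lambda/\sqrt n$. Keep $s_0$ fixed. Let $\Lambda_n$ and $\Lambda_n'$ be the likelihood ratios of the perturbed input and target laws to the unperturbed ones. The summands are bounded, so both ratios have bounded second moments, and
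\begin{align}
 \Lambda_n=e^{\lambda S(\varphi)-\lambda^2\|\varphi\|^2/2}+o_{L^1}(1),\qquad
 \Lambda_n'=e^{\lambda T_{\sA\varphi}-\lambda^2\|\sA\varphi\|^2/2}+o_{L^1}(1).
\end{align}
The likelihood ratio of the two output laws is $\E[\Lambda_n\mid Z^N]$. Algorithm~\ref{alg} has vanishing error under both pairs, so $\E[\Lambda_n\mid Z^N]-\Lambda_n'(Z^N)\to0$ in probability. Therefore
\begin{align}
 \E\bigl[e^{\lambda(S(\varphi)-T_{\sA\varphi}(Z))}\bigm| Z^N\bigr]\to e^{\lambda^2(\|\varphi\|^2-\|\sA\varphi\|^2)/2}
 \quad\text{in probability}.
\end{align}
Every subsequence has a further subsequence along which, in a common probability space, this holds almost surely for all rational $\lambda$. The continuity theorem for moment generating functions gives the claim. For general $\varphi$, approximate in $L^2$ by smooth directions; both centered sums then change by a quantity that is small in probability.
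\end{proof}

Apply Lemma~\ref{lem:efficient} and the delta method to step 2. The influence function of $\widetilde M$ converges to $\sD^\dagger m$. By \eqref{eq:sdot}, that of $\widetilde D$ converges to $-\sigma\phi/\sqrt R$. Also $-\sqrt ND_{s_0}/\sigma\to\tau$. Consequently
\begin{align}
 H=\tau+S(\varphi)-T_m(Z)+\sqrt V\,G+o_{\PP}(1),\qquad \varphi:=\sA^\dagger m+\phi=\sA_*^\dagger m,
\end{align}
where the last equality uses $\langle m,e\rangle=1$. Put $\alpha:=V+\langle\phi,\varphi\rangle$. By \eqref{eq:m},
\begin{align}
 \sA\varphi=\sA_*\sA_*^\dagger m-\langle\phi,\varphi\rangle e=m-\alpha e,\qquad
 \|\varphi\|^2=\|m\|^2-V,\qquad \|\sA\varphi\|^2=\|m\|^2-2\alpha+\alpha^2.
\end{align}
It follows that
\begin{align}\label{eq:Vprime}
 V':=V+\|\varphi\|^2-\|\sA\varphi\|^2=1-(1-\alpha)^2,\qquad V'\ge V>0.
\end{align}
By Lemma~\ref{lem:convolution}, the conditional law of $H-\tau+\alpha T_e(Z)$ given $Z^N$ tends to $\cN(0,V')$. Convolution with the independent Gaussian term in $H$ upgrades weak convergence to convergence in total variation. Writing $g_v$ for the density of $\cN(0,v)$, the joint law of $(Z^N,H)$ is thus within $o(1)$ of
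\begin{align}\label{eq:joint}
 F_0^{\otimes N}(dz)\;g_{V'}\bigl(h-\tau+\alpha T_e(z)\bigr)\,dh.
\end{align}

\subsection{The Law of the Output}

Fix $h$, and apply step 3 with $H=h$ to $Z^N\sim F_0^{\otimes N}$. The $W_i$ are then i.i.d.\ with density
\begin{align}
 f_0+\eta(\widehat f-f_0)+\frac{h\widehat f\,\widehat e}{\sqrt N}=f_0\Bigl(1+\frac{he+o(1)}{\sqrt N}\Bigr),
\end{align}
because $\|\widehat f-f_0\|_\infty\log n\to0$. Their likelihood ratio to $F_0^{\otimes N}$ is $\exp(hT_e(W)-h^2/2)+o_{L^1}(1)$. Moreover $T_e(W)-T_e(Z)$ has mean $h+o(1)$ and variance $O(\eta)$. These statements are uniform for $|h|\le B$, for any fixed $B$.

The function $g_{V'}$ is bounded and Lipschitz. So \eqref{eq:joint} gives, uniformly over measurable sets $\mathcal E$,
\begin{align}\label{eq:onesided}
 \PP(W^N\in\mathcal E)\ge\int_{\mathcal E}\Gamma_B(T_e)\,dF_0^{\otimes N}-o(1),\qquad
 \Gamma_B(x):=\int_{-B}^Bg_{V'}\bigl(h-\tau+\alpha(x-h)\bigr)\frac{g_1(x-h)}{g_1(x)}\,dh.
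\end{align}
The function $g_1\Gamma_\infty$ is the density of $G_1+(\tau-\alpha G_1+\sqrt{V'}G_2)$, where $G_1,G_2$ are independent and standard normal. By \eqref{eq:Vprime} this variable has law $\cN(\tau,1)$. Hence $\Gamma_B(x)$ increases to $e^{\tau x-\tau^2/2}$ as $B\to\infty$.

Finally, the likelihood ratio of the target $P_{s_n^*}^{\otimes N}$ to $F_0^{\otimes N}$ is $e^{\tau T_e-\tau^2/2}+o_{L^1}(1)$. Under $F_0^{\otimes N}$, the statistic $T_e$ is asymptotically standard normal and has bounded exponential moments. Letting $n\to\infty$ and then $B\to\infty$ in \eqref{eq:onesided} yields
\begin{align}
 \sup_{\mathcal E}\bigl(P_{s_n^*}^{\otimes N}(\mathcal E)-\PP(W^N\in\mathcal E)\bigr)\to0.
\end{align}
The left side is the total variation error of the simulator.\qed

\end{document}
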